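# Minimax Communication of Multi-Circuit Masked Training across a Low-Rank Pipeline Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Random activation masking makes pipeline-parallel training cheaper on slow links, and a recent two-circuit design corrects the masked gradients with occasional unmasked *anchor* passes. We determine how much such designs can save in the worst case, under any optimizer. We consider one boundary of width $H$, followed by a smooth loss that depends on $r$ directions spread across the coordinates. The objective is well conditioned, tokens are independent, and masks are chosen without seeing the withheld values. For every set of allowed per-token mask sizes that includes $H$, we find the minimax excess loss after $B$ transmitted values, for large $B$ and $H/r$. Our bounds match up to absolute constants when $r\ge\ln(H/r)$, and up to polylogarithmic factors otherwise. Dense training attains $H/B$. Two circuits with mask size $K\ge r$ attain $(K+rH/K)/B$, so their gain is at most of order $\sqrt{H/r}$, even with undelayed anchors. With $m\le\ln(H/r)$ circuits, the optimum is $m^2r(H/r)^{1/m}/B$. In this model, a third circuit therefore gives a polynomial improvement that no correction rule can obtain from two.

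## 1 Introduction

When a model is split across machines joined by Internet links, activation traffic limits the speed of training. Ramasinghe et al. (2026) reduce this traffic with two circuits. A fast circuit transmits a random $K$ of the $H$ coordinates of each token. A slow anchor circuit transmits all $H$, and its gradients define a spectral filter for the masked gradients. Their explanation of the method rests on low rank: fine-tuning depends on few directions, and most of the mask noise falls outside them.

It is natural to ask how far a better optimizer could take this design. Suppose the loss depends on $r$ directions of the activation. A mask with $K\approx r$ already reduces the noise in those directions to constant order. If masked gradients were unbiased, masking could therefore gain a factor of order $R=H/r$. The convergence theorem of Ramasinghe et al. assumes unbiasedness, which they justify to first order. Behind a nonlinear stage, however, masked gradients are biased, and removing the bias takes communication.

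We compute this cost. In the model of Section 3, the best two-circuit system gains only order $\sqrt R$. The obstacle is the gap between the two mask sizes. Variation in the data that is slightly too fine for the fast circuit to resolve must be measured by the anchor circuit, at $H$ values per token. This holds whatever filter, momentum or debiasing rule is used, and it holds without staleness.

Intermediate mask sizes close the gap. With a ladder of sizes, each circuit has to correct only the one below it. Our contributions are the following.

- **A formula for every set of mask sizes.** For a smooth, well-conditioned problem with one low-rank boundary, we determine the minimax excess loss at large $R$ and $B$ (Theorem 1). The bounds match up to constants if $r\ge\ln R$, and up to powers of $\ln R$ otherwise. The lower bound allows masks that adapt to all values received so far.
- **A hierarchy of circuits.** Under the same conditions, the best gain with $m\le\ln R$ circuits has order $R^{1-1/m}/m^2$ (Corollary 1). It is attained by multilevel Monte Carlo on geometrically spaced masks.
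- **A standard loss with the same exponents.** For each fixed $m$, the exponent $1-1/m$ is already forced by a rank-one smoothed hinge loss with one trainable parameter (Theorem 2).

## 2 Related Works

**Pipeline-parallel activation compression.** Direct activation compression is known to bias gradients. AQ-SGD (Wang et al., 2022) and Clapping (Kong et al., 2025) obtain convergence guarantees through error compensation. Subspace methods (Ramasinghe et al., 2025; Janson et al., 2026) project at the sender. We study the coordinate masks and anchors of Ramasinghe et al. (2026), whose analysis gives an upper bound with a noise floor and no lower bound.

**Multilevel methods.** Our algorithm is multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) applied to mask sizes. Its use for biased gradients is established (Hu et al., 2021), and we claim no novelty for the telescoping idea. Paing and Jacot (2026) prove optimal cost exponents against adversarial hierarchies of deterministic gradient approximations. Gupta and Li (2026) study switching among priced oracles.

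Our problem also resembles nested simulation, with tokens as outer samples and coordinates as inner samples. A squared logarithm in the multilevel cost is familiar there (see Haji-Ali and Spence, 2023). Recent preprints give adaptive minimax costs for particular scalar convex functions (arXiv:2612.50848) and study designs for estimating a distribution of means (arXiv:2612.50815). Our contribution is the lower bound's dependence on *which sample sizes are available*, uniformly in the rank. We know of no earlier bound of this kind.

**Learning from partial observations.** Hazan and Koren (2012) and Bullins et al. (2016) study what can be learned from a few attributes per example. Polyanskiy et al. (2017) treat population recovery from erased strings. Closest to the anchor setting, Berrett (2024) expresses the efficient variance for combining complete and incomplete samples as a variational problem at a fixed distribution. We obtain explicit worst-case rates in the width, rank and mask sizes. Our hard instances use moment matching, following Lepski et al. (1999) and Cai and Low (2011).

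## 3 Methodology

Throughout, $r$ divides $H$ and $R=H/r$. The letters $c,C$ denote positive absolute constants.

### 3.1 A Masked Low-Rank Boundary

Tokens $\xi$ are independent and identically distributed. The first stage computes $h(w;\xi)\in\mathbb R^H$, with Jacobian $J=\partial h/\partial w$. The second stage evaluates $\varphi(w,u)$ at $u=U^\top h$, where $U\in\mathbb R^{H\times r}$. The loss may also depend on a label, which we omit from the notation. The objective is
$$F(w)=\mathbb E\,\varphi\big(w,U^\top h(w;\xi)\big),\qquad F^\star=\inf F .$$

A masked pass draws a uniform set $S\subseteq[H]$ of size $K$. It replaces $h$ by $Mh$, where $M=(H/K)\operatorname{diag}(\mathbf 1_S)$. The mask is applied in the computation graph, so it acts in both directions. With $\tilde u=U^\top Mh$, the resulting gradient is
$$g_K=\nabla_w\varphi(w,\tilde u)+J^\top MU\,\nabla_u\varphi(w,\tilde u).$$
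The anchor gradient is $g_H$.

**Assumption 1 (Spread-out directions).** $\|U\|_{\rm op}\le1$, and every row of $U$ has squared norm at most $r/H$.

**Assumption 2 (Regular stages).** For all $w$, we have $\mathbb E\|h\|^2\le2$, $\|J\|_F\le1$ and $\|\nabla_u\varphi\|\le1$. Both $\nabla_w\varphi$ and $\nabla_u\varphi$ are 1-Lipschitz in $u$. Moreover, $\mathbb Eg_H=\nabla F$ and $\mathbb E\|g_H-\nabla F\|^2\le1$.

**Assumption 3 (Conditioning).** $F$ is 2-smooth, $\|\nabla F\|^2\ge2(F-F^\star)$, and $F(0)-F^\star\le1$.

Assumption 1 is our formalization of the low-rank premise. It is favorable to masking, since the relevant subspace is exact and never drifts. We do not assume that $g_K$ is unbiased for $K<H$.

### 3.2 Systems with Several Circuits

A *menu* is a set $\mathcal K\subseteq\{1,\dots,H\}$ that contains $H$. Each element is the mask size of one circuit.

**What a system sees.** A system knows $\varphi$ and $U$. It draws tokens and opens their coordinates one at a time. Opening coordinate $j$ reveals the token's label and the whole function $w\mapsto h_j(w;\xi)$. Decisions may depend on all earlier observations and on internal randomness. The system may return to earlier tokens, and computation is free.

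**What a system pays.** A token with $Q\ge1$ opened coordinates in total is charged the smallest $K\in\mathcal K$ with $K\ge Q$. The charges must sum to at most $B$. For an output $\hat w$, the minimax excess loss is
$$\mathcal E(\mathcal K,B)=\inf_{\text{systems}}\ \sup_{\text{problems}}\ \mathbb E\big[F(\hat w)-F^\star\big],$$
where problems range over those satisfying Assumptions 1–3.

On fresh tokens, the method of Ramasinghe et al. (2026) is a system with menu $\{K,H\}$. So is any variant with a different optimizer, anchor frequency or delay.

### 3.3 The Mask Ladder

Take sizes $K_1<K_2<\dots$ ending at $H$. The first circuit estimates $\mathbb Eg_{K_1}$. Circuit $i\ge2$ estimates $\mathbb E[g_{K_i}-g_{K_{i-1}}]$ by running two passes on the same token, with the smaller mask nested inside the larger. These expectations sum to $\nabla F$.

The second pass needs no extra traffic. Its forward values have already arrived, and the two backward vectors can be subtracted before transmission. Appendix A gives the full procedure.

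## 4 Convergence Analysis

Let $K_1<K_2<\dots$ be the elements of $\mathcal K$ that exceed $r$, and set $K_0=r$. Define
$$\Gamma(\mathcal K)=1+\sum_{i\ge1}\left(\sqrt{K_i/K_{i-1}}-1\right),\qquad \Lambda=1+\frac{\ln R}{r}.$$

**Theorem 1 (Minimax rate for every menu).** *There are absolute constants $c,C,R_0>0$ such that, in the model of Section 3, for $R\ge R_0$, $B\ge HR^2$ and every menu $\mathcal K$,*
$$\frac{c}{\Lambda^{12}}\cdot\frac{r\,\Gamma(\mathcal K)^2}{B}\ \le\ \mathcal E(\mathcal K,B)\ \le\ C\,\frac{r\,\Gamma(\mathcal K)^2}{B}.$$
*In particular, the bounds match up to constants when $r\ge\ln R$. The lower bound holds already for $B\ge H$, on strongly convex problems with one trainable parameter.*

Assumption 3 gives $2(F-F^\star)\le\|\nabla F\|^2\le4(F-F^\star)$, so the same rates hold for the squared gradient norm.

**Reading the bound.** A mask of size $K$ measures $u$ to accuracy $\sqrt{r/K}$. Consider a change of relative size $\delta$ in the data distribution, placed just below the resolution of circuit $i-1$. It can move the gradient by about $\delta\sqrt{r/K_{i-1}}$. Detecting it takes about $\delta^{-2}$ tokens, each costing at least $K_i$. A gradient change of order $\sqrt{rK_i/(K_{i-1}B)}$ therefore goes unnoticed.

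The proof builds one smooth loss on which these changes add over all gaps of the menu. It also shows that cheaper circuits cannot recover them by averaging many tokens. The upper bound is proved in Appendix B and the lower bound in Appendix C.

That loss has structure at many scales. For a fixed number of circuits, a familiar loss gives the same exponent. Let $\Psi_{\rm h}'(z)=\frac14\min\{\max\{z,0\},1\}$, so that $\Psi_{\rm h}$ is a rescaled smoothed hinge.

**Theorem 2 (Smoothed hinge).** *Let $r=1$, $H\ge3$, $B\ge H$, $|\mathcal K|\le m$ and $H^{1/m}\ge C\ln^2H$. There are a number $\lambda$ and two token distributions, both satisfying Assumptions 1–3 with*
$$\varphi(w,u)=\tfrac34w^2-\lambda w+\Psi_{\rm h}(u+w),$$
*such that every system with menu $\mathcal K$ and budget $B$ has expected excess loss at least $cH^{1/m}/(B\ln^2H)$ on one of them.*

The proof is in Appendix D.

## 5 Comparison of Circuit Designs

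We define the *gain* of a menu as $\mathcal E(\{H\},B)/\mathcal E(\mathcal K,B)$, a ratio of worst-case losses at equal communication.

**Corollary 1.** *For $R\ge R_0$, $r\ge\ln R$ and $B\ge HR^2$, the following hold up to absolute constants.*

| Design | $B\cdot\mathcal E$ | Gain |
|---|---|---|
| Dense | $H$ | $1$ |
| Two circuits, mask size $K\in[r,H]$ | $K+rH/K$ | $\min\{H/K,\ K/r\}$ |
| Best two circuits | $\sqrt{rH}$ | $R^{1/2}$ |
| Best three circuits | $r^{2/3}H^{1/3}$ | $R^{2/3}$ |
| Best $m\le\ln R$ circuits | $m^2rR^{1/m}$ | $R^{1-1/m}/m^2$ |
| Best menu of any size | $r\ln^2R$ | $R/\ln^2R$ |

*Proof.* The first two rows follow by substitution. The ratios $K_i/K_{i-1}$ multiply to $R$. Padding them with ones and applying the AM–GM inequality, every menu of size at most $m$ satisfies
$$\Gamma\ge1+m\big(R^{1/(2m)}-1\big)\ge1+\tfrac12\ln R .$$
For $m\le\ln R$, the middle expression is at least $\frac13mR^{1/(2m)}$. The menu $K_i=\lceil rR^{i/m}\rceil$ has $\Gamma\le\sqrt2\,mR^{1/(2m)}$. Taking $m=\lfloor\ln R\rfloor$ gives the last row. ∎

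**When the compression ratio is realized.** Two circuits turn their compression ratio $H/K$ into a gain of the same order exactly when $r=O(K^2/H)$. An analysis that ignores bias would suggest the much weaker condition $r=O(K)$. Once $K$ falls below $\sqrt{rH}$, more aggressive masking reduces the order of the gain.

## 6 Conclusion

At a low-rank boundary, the worst-case value of masking is set by the ratios between consecutive mask sizes. Two circuits leave a large ratio and obtain only the square root of the gain that low rank suggests. A better optimizer cannot change this exponent. Additional mask sizes can, and logarithmically many recover the full gain up to a squared logarithm.

## Limitations

The results concern worst-case orders of growth. Our $c$ is very small and $R_0$ far exceeds present model widths, so we make no numerical prediction about the experiments of Ramasinghe et al. (2026). For $r<\ln R$, a polylogarithmic gap remains. We treat one boundary and independent tokens, and do not count data-parallel traffic.

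The lower bound does not cover top-$K$, quantization or projection at the sender. A sender that knows $U$ could simply transmit $U^\top h$. Resending a token under new masks increases its number of opened coordinates, and so amounts to using a larger menu.

## Appendix A. Training Algorithm

**Algorithm 1: Training with a mask ladder.**

1. Thin the chain $r=K_0<K_1<\dots$ as follows. Start at $H$. From the current size $K'$, move to the largest chain element that is at most $K'/2$, or to $K_0$ if there is none. Stop at $K_0$. Call the visited sizes $r=K_0'<\dots<K_q'=H$.
2. Set $N_i=\big\lceil H/\sqrt{K_i'K_{i-1}'}\,\big\rceil$, $T=\lfloor B/(12H\Gamma)\rfloor$ and $w_0=0$.
3. For $t=0,\dots,T-1$:
   - Circuit 1 averages $g_{K_1'}$ at $w_t$ over $N_1$ fresh tokens.
   - Each circuit $i\ge2$ averages $g_{K_i'}-g_{K_{i-1}'}$ at $w_t$ over $N_i$ fresh tokens. The smaller mask is a uniform subset of the larger.
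   - With $G_t$ the sum of these averages, set $w_{t+1}=w_t-\eta_tG_t$, where $\eta_t=2/(t+4)$.
4. Return $w_T$.

## Appendix B. Convergence Analysis of the Mask Ladder

### B.1 Supporting lemmas

For $\rho,\rho'\ge1$,
$$(\sqrt\rho-1)+(\sqrt{\rho'}-1)\le\sqrt{\rho\rho'}-1. \tag{1}$$
Thus deleting an intermediate size from a menu cannot decrease $\Gamma$. In particular, $1\le\Gamma\le\sqrt R$.

**Lemma 1 (Mask error).** $\mathbb E\|g_K-g_H\|^2\le16r/K$.

*Proof.* For vectors $x_1,\dots,x_H$, the variance formula for sampling without replacement gives
$$\mathbb E\Big\|\frac HK\sum_{j\in S}x_j-\sum_jx_j\Big\|^2\le\frac HK\sum_j\|x_j\|^2 .$$
Let $U_j,J_j$ be the rows of $U,J$, written as column vectors. Taking $x_j=h_jU_j$ gives $\mathbb E\|\tilde u-u\|^2\le2r/K$. Taking $x_j=J_jU_j^\top$ gives $\mathbb E\|J^\top(M-I)U\|_F^2\le r/K$. Since $\|J^\top U\|_{\rm op}\le1$, Assumption 2 yields
$$\|g_K-g_H\|\le2\|\tilde u-u\|+\|J^\top(M-I)U\|_F .$$
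Minkowski's inequality and $2\sqrt2+1\le4$ finish the proof. ∎

**Lemma 2 (Thinning).** $\sum_{i=1}^q\sqrt{K_i'/K_{i-1}'}\le6\Gamma$.

*Proof.* Only the final move can have ratio below 2, and it then contributes at most $\sqrt2$. Consider a move with ratio $\rho'\ge2$. Let $s$ be the sum of $\sqrt\rho-1$ over the original ratios that it spans. Then $s\ge\frac12\ln\rho'\ge\frac13$. Apart from the bottom one, these ratios have product below 2. Hence $\sqrt{\rho'}\le\sqrt2(1+s)\le6s$. Summing over the moves gives at most $\sqrt2+6(\Gamma-1)$. ∎

### B.2 Proof of the upper bound in Theorem 1

**Part 1: cost and variance of a step.** Since $N_i\le2H/\sqrt{K_i'K_{i-1}'}$, Lemma 2 bounds the cost of a step by $12H\Gamma$. The budget is therefore respected.

By telescoping, $\mathbb E[G_t\mid w_t]=\nabla F(w_t)$. By Lemma 1, one term of circuit $i\ge2$ has variance at most $64r/K_{i-1}'$. For circuit 1, the variance is at most $(1+4)^2\le64r/K_0'$. Independence and Lemma 2 bound the conditional variance of $G_t$ by
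$$\sum_i\frac{64r}{K_{i-1}'N_i}\le\frac{384\,\Gamma}{R}=:\sigma^2 .$$

**Part 2: descent.** Let $e_t=\mathbb EF(w_t)-F^\star$. Assumption 3 and $\eta_t\le\frac12$ give
$$e_{t+1}\le e_t-\frac{\eta_t}2\mathbb E\|\nabla F(w_t)\|^2+\eta_t^2\sigma^2\le(1-\eta_t)e_t+\eta_t^2\sigma^2 .$$
Thus $(t+4)(t+3)e_{t+1}\le(t+3)(t+2)e_t+4\sigma^2$. Summing over $t$ yields $e_T\le6/T^2+4\sigma^2/T$.

For $R\ge144$ and $B\ge HR^2$, we have $T\ge R$ and $T\ge B/(24H\Gamma)$. Hence $e_T\le5\sigma^2/T\le Cr\Gamma^2/B$. ∎

## Appendix C. Lower Bound for Every Menu

### C.1 Setup

A *digit law of order $d$* is a finitely supported probability measure $\mu$ on $[-1,1]^r$, together with signs $b(a)\in\{\pm1\}$, such that
$$\mathbb E_{a\sim\mu}[b(a)P(a)]=0\quad\text{for all polynomials $P$ of degree at most }2d. \tag{2}$$

Fix positive scales $\tau_1,\dots,\tau_n$ with $\tau_{\ell+1}\le\tau_\ell/2$ and $\sum_\ell\tau_\ell\le1$. Put $k_\ell=r/\tau_\ell^2$. Split $[H]$ into $r$ blocks of size $R$, and let $\kappa(j)$ be the block containing $j$.

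For $\delta\in[0,\frac12]^n$, a token consists of independent digits $a_\ell$ with laws $(1+\delta_\ell b)\mu$, and independent standard Gaussians $Z_j$. There is no label. The activation does not depend on $w$, and equals
$$h_j=\frac{v_{\kappa(j)}+Z_j}{\sqrt H},\qquad v=\sum_{\ell=1}^n\tau_\ell a_\ell .$$
Let $U_{jk}=\mathbf 1\{\kappa(j)=k\}/\sqrt R$. Then Assumption 1 holds, $\mathbb E\|h\|^2\le2$, and
$$u=v/\sqrt r+\zeta,\qquad \zeta\sim\mathcal N(0,I_r/H),\qquad\mathbb E\|\zeta\|\le R^{-1/2}, \tag{3}$$
with $\zeta$ independent of the digits. We write $\mathbb E_\delta$ for expectation under this token law. For a given system and loss, $P_\delta$ denotes the law of the output.

### C.2 Supporting lemmas

**Lemma 3 (Separated digits).** *For every integer $d\ge r$, there is a digit law of order $d$ whose atoms are at distance at least $\omega\sqrt r$ from one another, where $\omega=r/(20d)$.*

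*Proof.* Take a maximal $\omega\sqrt r$-separated subset of $[-1,1]^r$. The balls of that radius around its points cover the cube, and each has volume at most $(\omega\sqrt{2\pi e})^r$. The set therefore has more than $(9d/r)^r$ points.

Polynomials of degree at most $2d$ form a space of dimension
$$\binom{r+2d}{r}\le(3ed/r)^r<(9d/r)^r .$$
So some nonzero signed measure $\nu$ on the set annihilates them all. Normalize $|\nu|$ to obtain $\mu$, and let $b$ be the sign of $\nu$. ∎

The next lemma says that a token reveals very little about the sign of digit $\ell$ until about $k_\ell$ of its coordinates have been opened.

**Lemma 4 (Information per transmitted value).** *If the digit law has order $d\ge2^{18}r$, then every system with menu $\mathcal K$ and budget $B$ satisfies*
$$\mathrm{KL}(P_0\|P_\delta)\le2B\max_{K\in\mathcal K}\frac1K\sum_{\ell=1}^n\delta_\ell^2\min\{1,K/k_\ell\}^{d/2}.$$

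*Proof. Step 1: reveal more.* Suppose the system opens its $s$-th distinct coordinate of some token, and that this coordinate lies in block $\kappa_s$. For each $\ell$ with $s>k_\ell$, reveal $a_\ell$. For each $\ell$ with $s\le k_\ell$, reveal
$$Y_{\ell s}=\tau_\ell a_{\ell,\kappa_s}+\sqrt{f_{\ell s}}\,Z_{\ell s},\qquad f_{\ell s}=\tfrac12\sqrt{s/k_\ell},$$
where the $Z_{\ell s}$ are fresh standard Gaussians.

The scales decrease geometrically, so $\sum_{\ell:k_\ell\ge s}f_{\ell s}\le1$. Add up the revealed terms $\tau_\ell a_{\ell,\kappa_s}$ and $Y_{\ell s}$, together with an independent Gaussian of the remaining variance. Given the digits and the past, the sum has law $\mathcal N(v_{\kappa_s},1)$. This simulates the opened coordinate exactly. By data processing, it suffices to bound the divergence of the enlarged transcript $\mathcal T$, in which we include all auxiliary randomness.

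*Step 2: factor the likelihood.* Each decision is a function of the preceding transcript, and each observation involves a single digit. Hence, under $\delta=0$, the digits of all tokens are independent given $\mathcal T$.

At most $B$ tokens are opened. For token $i$, let $\bar b_{i\ell}=\mathbb E_0[b(a_{i\ell})\mid\mathcal T]$. The likelihood ratio of $\mathcal T$ is $\prod_{i,\ell}(1+\delta_\ell\bar b_{i\ell})$. We have $\mathbb E_0\bar b_{i\ell}=0$, and $-\ln(1+z)\le-z+z^2$ for $|z|\le\frac12$. Therefore
$$\mathrm{KL}(P_0\|P_\delta)\le\sum_{i,\ell}\delta_\ell^2\,\mathbb E_0\bar b_{i\ell}^2 . \tag{4}$$

*Step 3: use the vanishing moments.* Fix a token and a digit, and drop their indices. Let $Q$ be the token's final number of opened coordinates. With sums over $s\le\min\{Q,k\}$, define
$$x=\min\{1,Q/k\},\qquad V=\sum_s\frac{\tau^2}{f_s}\le4r\sqrt x,\qquad W=\sum_s\frac{\tau Z_s}{\sqrt{f_s}}\,\mathbf e_{\kappa_s}\in\mathbb R^r .$$
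On $\{Q\le k\}$, the posterior of the digit is proportional to $\mu(a)e^{X(a)}$, where
$$X(a)=\sum_s\frac{\tau a_{\kappa_s}Y_s-\tau^2a_{\kappa_s}^2/2}{f_s}.$$
This is a quadratic polynomial in $a$. On the cube it is bounded in absolute value by $A=\frac32V+\|W\|_1$.

By (2), the Taylor terms of $e^X$ of order below $d$ contribute nothing to $\mathbb E_\mu[be^X]$. Hence, on $\{Q\le k\}$,
$$|\bar b|=\frac{|\mathbb E_\mu[be^X]|}{\mathbb E_\mu e^X}\le\min\Big\{1,\ e^{2A}\frac{A^d}{d!}\Big\}\le\Big(\frac{e^3A}{d}\Big)^d. \tag{5}$$
The last inequality uses $d!\ge(d/e)^d$ when $A\le d$, and is immediate when $A>d$.

*Step 4: handle adaptivity.* We use the following inequality (Davis, 1976; Carlen and Krée, 1991). If $N$ is a continuous martingale started at zero and $p\ge2$, then
$$\|N_t\|_{L^p}\le2\sqrt p\,\big\|\langle N\rangle_t^{1/2}\big\|_{L^p}.$$

Condition on all digits and on all randomness other than the sequence $(Z_s)$ of this digit. The event $\{Q\ge s\}$, and the block $\kappa_s$ on that event, are then determined by $Z_1,\dots,Z_{s-1}$. Realize the $Z_s$ as unit increments of a Brownian motion. For each $\epsilon\in\{\pm1\}^r$, the variable $\langle\epsilon,W\rangle$ is a stochastic integral with quadratic variation $V$. Therefore
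$$\mathbb E_0\|W\|_1^{2d}\le\sum_\epsilon\mathbb E_0\langle\epsilon,W\rangle^{2d}\le2^r(8d)^d\,\mathbb E_0V^d .$$
Since $r\le d$ and $V\le4r\sqrt x$,
$$\mathbb E_0A^{2d}\le\mathbb E_0(3V)^{2d}+\mathbb E_0(2\|W\|_1)^{2d}\le2(256\,dr)^d\,\mathbb E_0x^{d/2}.$$

Now $256e^6r/d\le\frac12$. So (5) gives $\mathbb E_0[\bar b^2\mathbf 1\{Q\le k\}]\le\mathbb E_0x^{d/2}$. On $\{Q>k\}$ we have $\bar b^2\le1=x^{d/2}$. Thus $\mathbb E_0\bar b^2\le2\,\mathbb E_0x^{d/2}$.

Insert this into (4), and bound each $Q$ by the token's charge. The charges lie in $\mathcal K$ and sum to at most $B$, which proves the lemma. ∎

**Lemma 5 (From testing to training).** *Let $\Psi:\mathbb R^r\to\mathbb R$ have a $\frac14$-Lipschitz gradient of norm at most $\frac14$. Set*
$$\lambda=\mathbb E_0\partial_1\Psi(u),\qquad \Delta=\mathbb E_\delta\partial_1\Psi(u)-\lambda,\qquad\varphi(w,u)=\tfrac34w^2-\lambda w+\Psi(u+w\mathbf e_1),$$
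*with $w\in\mathbb R$. The problems indexed by $0$ and $\delta$ satisfy Assumptions 1–3. If $\mathrm{KL}(P_0\|P_\delta)\le\frac14$, the system has expected excess loss at least $\Delta^2/128$ on one of them.*

*Proof.* Assumption 2 follows from $J=0$ and the bounds on $\nabla\Psi$. In both problems, the difference quotients of $F'$ lie in $[\frac54,\frac74]$. Also $F_0'(0)=0$ and $F_\delta'(0)=\Delta$, with $|\Delta|\le\frac12$. This gives Assumption 3, and shows that the two minimizers are at least $|\Delta|/2$ apart.

By Pinsker's inequality, $\mathrm{TV}(P_0,P_\delta)\le\frac12$. So in one of the problems, the output is at least $|\Delta|/4$ from the minimizer $w^\star$ with probability at least $\frac14$. Finally, $F(w)-F^\star\ge\frac12(w-w^\star)^2$. ∎

### C.3 Proof of the lower bound in Theorem 1

We first construct a smooth loss whose derivative reads every digit, and compute its response to $\delta$. We then place one perturbation in each gap of the menu and add up their effects.

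**Part 1: the loss.** Let $d=2^{18}\lceil\Lambda\rceil r$ and $\gamma=d/2$, so that $\gamma\ge\max\{2,\ln R\}$. Take the digit law and $\omega$ from Lemma 3.

Fix a smooth function $\chi$ equal to 1 on $[0,\frac14]$ and to 0 on $[\frac12,\infty)$. Put $\Theta(y)=y_1\chi(\|y\|)$ for $y\in\mathbb R^r$. There is a constant $C_0\ge1$, independent of $r$, that bounds $\|\nabla\Theta\|$ and $\|\nabla^2\Theta\|_{\rm op}$. Set
$$c_0=\frac1{4C_0},\qquad\beta=\frac{c_0\omega}{5},\qquad D=\beta^{-2},\qquad\tau_\ell=\beta^\ell,\qquad n=\lfloor\log_DR\rfloor-1 .$$
Then $\omega\asymp\Lambda^{-1}$ and $D\asymp\Lambda^2$. Since $\Lambda\le1+\ln R$, a large enough $R_0$ ensures $n\ge1$. We have $D^{n+1}\le R<D^{n+2}$ and $k_\ell=rD^\ell$. We also write $k_0=r$.

Organize digit sequences into a tree. The node $(a_1,\dots,a_\ell)$ has center $z=\sum_{i\le\ell}\tau_ia_i/\sqrt r$. Its outer and inner balls are the open balls about $z$ of radii $\omega\tau_\ell/2$ and $\omega\tau_\ell/4$. Define
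$$\Psi(u)=c_0\sum_{\ell=1}^n\ \sum_{(a_1,\dots,a_\ell)}b(a_\ell)\,(\omega\tau_\ell)^2\,\Theta\Big(\frac{u-z}{\omega\tau_\ell}\Big).$$

Siblings have disjoint outer balls, by Lemma 3. A child's outer ball lies inside its parent's inner ball, because $\frac32\beta\tau_\ell<\omega\tau_\ell/4$. Each summand is affine on its inner ball and vanishes outside its outer ball.

Consequently, at any point at most one summand has a nonzero Hessian, and at most one per level has a nonzero gradient. This gives $\|\nabla^2\Psi\|_{\rm op}\le\frac14$ and $\|\nabla\Psi\|\le\frac14$, as Lemma 5 requires. The loss does not depend on the menu.

**Part 2: the gradient gap.** The leaf center $v/\sqrt r$ lies in the inner ball of every node on its path, and outside all other outer balls. Hence
$$\partial_1\Psi(v/\sqrt r)=c_0\omega\sum_\ell\tau_\ell b(a_\ell).$$
By (3), averaging over $\zeta$ adds an error, depending only on the digits, of absolute value at most
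$$\tfrac14R^{-1/2}\le\tfrac14\beta\tau_n\le\tfrac12c_0\omega\tau_n .$$
The joint digit laws under $0$ and $\delta$ are at $L^1$ distance at most $\sum_\ell\delta_\ell$. Also $\mathbb E_\delta b(a_\ell)=\delta_\ell$. Therefore
$$\Delta\ge c_0\omega\sum_\ell\tau_\ell\delta_\ell-\tfrac12c_0\omega\tau_n\sum_\ell\delta_\ell\ge\tfrac12c_0\omega\sum_\ell\tau_\ell\delta_\ell . \tag{6}$$

**Part 3: one perturbation per gap.** Give each size $K$ the level
$$x(K)=\min\big\{n,\max\{0,\lceil\log_D(K/r)\rceil\}\big\}.$$
For $x=x(K)$ and $1\le\ell\le n$,
$$\frac1K\min\{1,K/k_\ell\}^\gamma\le\frac D{k_x}\,D^{-\gamma(\ell-x)_+}. \tag{7}$$
For $x=0$, this follows from $K\le r$ and $\gamma\ge1$. For $0<x<n$, it follows from $k_{x-1}<K\le k_x$. For $x=n$, it follows from $K>k_{n-1}$.

Let $0=x_0<\dots<x_q=n$ list zero and the distinct levels of the menu, and let $G_i=x_i-x_{i-1}$. For $i=1,\dots,q$, choose
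$$\ell_i=x_{i-1}+\lceil G_i/\gamma\rceil\in(x_{i-1},x_i],\qquad\delta_{\ell_i}^2=\frac{k_{x_i}}{32DB}.$$
Set all other $\delta_\ell$ to zero. Since $k_n\le H\le B$, every $\delta_\ell$ is at most $\frac12$.

Fix a menu level $x=x_j$, and consider
$$\sum_{i=1}^qD^{\,x_i-x-\gamma(\ell_i-x)_+}.$$
The terms with $i\le j$ have distinct nonpositive integer exponents, so they sum to at most 2. For $i>j$, the exponent equals
$$G_i-\gamma\lceil G_i/\gamma\rceil-(\gamma-1)(x_{i-1}-x)\le-(x_{i-1}-x).$$
These terms also sum to at most 2. Lemma 4 and (7) now give
$$\mathrm{KL}(P_0\|P_\delta)\le2B\cdot\frac{4D}{32DB}=\frac14 .$$

**Part 4: adding the gaps.** We have $D^{G_i/\gamma}\le R^{1/\gamma}\le e$. Hence
$$\tau_{\ell_i}^2k_{x_i}=rD^{\,G_i-\lceil G_i/\gamma\rceil}\ge\frac{r}{eD}\,D^{G_i}. \tag{8}$$

To compare with $\Gamma$, put $K^{(0)}=r$ and $K^{(q)}=H$. For $0<i<q$, let $K^{(i)}$ be any menu element of level $x_i$. In all cases, $k_{x_i}/D\le K^{(i)}\le D^2k_{x_i}$. By (1),
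$$\Gamma\le\sum_{i=1}^q\sqrt{K^{(i)}/K^{(i-1)}}\le D^{3/2}\sum_{i=1}^qD^{G_i/2}. \tag{9}$$

Combining (6), (8) and (9),
$$\Delta^2\ge\frac{c_0^2\omega^2}{128\,e\,D^5}\cdot\frac{r\Gamma^2}{B}.$$
Since $\omega^2/D^5\asymp\Lambda^{-12}$, Lemma 5 completes the proof. ∎

## Appendix D. Why Does a Smoothed Hinge Suffice?

With few circuits, one gap of the menu is large, and a single digit placed at the kink of $\Psi_{\rm h}'$ exploits it.

*Proof of Theorem 2.* Let $d=2^{18}\lceil\ln H\rceil$. Bernstein (1914) showed that the best uniform error in approximating $|a|$ on $[-1,1]$ by polynomials of degree at most $2d$ is at least a constant times $1/d$. Since $a_+=(a+|a|)/2$, the best error for $a_+$ is at least $c_1/d$ for an absolute $c_1>0$.

By Chebyshev's alternation theorem, that error is attained with alternating signs at $2d+2$ points. The divided difference on these points has alternating coefficients and annihilates polynomials of degree at most $2d$. Normalizing it, with the appropriate overall sign, gives a digit law of order $d$ with
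$$\mathbb E_\mu[b(a)a_+]\ge c_1/d .$$

The chain $1=K_0<K_1<\dots$ has a ratio $\rho=K_i/K_{i-1}\ge H^{1/m}$. Use the setup of Appendix C.1 with
$$n=1,\qquad k_1=eK_{i-1},\qquad\tau=k_1^{-1/2},\qquad\delta^2=\frac{K_i}{8B}.$$
For $K\le K_{i-1}$, we have $K^{-1}(K/k_1)^{d/2}\le e^{-d/2}\le1/H\le1/K_i$. Every other menu element satisfies $1/K\le1/K_i$. Lemma 4 therefore gives $\mathrm{KL}(P_0\|P_\delta)\le\frac14$.

On the support of $\mu$, we have $\Psi_{\rm h}'(\tau a)=\tau a_+/4$. By (3),
$$\Delta=\delta\,\mathbb E_0\big[b(a)\Psi_{\rm h}'(\tau a+\zeta)\big]\ge\frac\delta4\Big(\frac{c_1\tau}{d}-H^{-1/2}\Big).$$
Now $\tau^2=\rho/(eK_i)\ge\rho/(eH)$. The hypothesis $H^{1/m}\ge C\ln^2H$, with $C$ large enough, makes $H^{-1/2}\le c_1\tau/(2d)$. Hence
$$\Delta^2\ge\frac{c_1^2\delta^2\tau^2}{64d^2}=\frac{c_1^2\,\rho}{512\,e\,Bd^2}\ge\frac{cH^{1/m}}{B\ln^2H}.$$
Lemma 5 with $\Psi=\Psi_{\rm h}$ proves the theorem. ∎
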